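# Sharp Rates for Derivatives of a Thin-Tailed Boundary by Intermediate Order Regression Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately one can estimate an $m$-th derivative, $m\ge1$, of the lower boundary of a conditional distribution with $d$ covariates. We assume that the lower quantile curves have Hölder smoothness $s>m$ and that the distribution function vanishes at the boundary with a known power $a>2$. The normalized quantile density has smoothness $t\in(0,s]$ in the covariates and is Hölder continuous in the log level. Let $\tau(z)=(s-m)/\{a(s-z)+2z+d\}$. For nonrandom vanishing levels and bandwidths with a growing local sample, the best worst-case pointwise rate of a local polynomial regression quantile is $n^{-\tau(\min\{t,m\})}$. It is attained at an intermediate order, while extreme orders cannot beat $n^{-\tau(0)}$. The minimax rate over all estimators is $n^{-\min\{\tau(t),1/a\}}$, multiplied by $(\log n)^{1-1/a}$ when $\tau(t)=1/a$. Thus the estimator studied by Ichimura, Otsu and Altonji (2019) can be tuned to be rate optimal for the boundary derivative if and only if $t\le m$. When $\tau(t)\ne1/a$, we also find the pointwise and sup-norm minimax rates for quantile derivatives at all levels tending to zero. All rates are in probability.

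## 1. Introduction

At low levels, the regression quantiles of Koenker and Bassett (1978) trace the lower boundary of a conditional distribution. Their local polynomial version (Chaudhuri, 1991a, b) also delivers derivatives. Ichimura, Otsu and Altonji (2019), hereafter IOA, analyzed this estimator at intermediate orders, where the level tends to zero but the number of tail observations in a window diverges. Two features of their paper motivate this one. Their Assumption F1 makes the density at a low quantile continuous in the covariates in relative terms. Their Theorem 1 (iii) centers a normal limit at a derivative of the boundary. We ask when that centering is valid, and how far the resulting rates can be improved.

We work under a Hölder version of Assumption F1, with exponent $t\in(0,s]$ in the covariates. The quantile curves have smoothness $s$, the derivative has order $1\le m<s$, and the probability within distance $y$ of the boundary is of order $y^a$ for a known $a>2$. The function
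$$\tau(z)=\frac{s-m}{a(s-z)+2z+d},\qquad 0\le z\le s,$$
is then strictly increasing. We obtain the following exponents of $1/n$ for the worst-case error in the boundary derivative at a point. Single fits use nonrandom vanishing levels and bandwidths, with a growing local sample.

| Estimator | Exponent | $d=m=1$, $s=t=2$, $a=3$ |
|---|---|---|
| Single fit of extreme order | at most $\tau(0)$ | at most $1/7$ |
| Best single fit | $\tau(\min\{t,m\})$ | $1/6$ |
| Best estimator | $\min\{\tau(t),1/a\}$ | $1/5$ |

For $t\le m$, therefore, no method improves on the rate of an intermediate order regression quantile. For $t>m$, every such single fit loses a power of $n$. If $\tau(t)>1/a$, the optimal exponent depends on neither the dimension nor the order of the derivative. If $\tau(t)=1/a$, there is an exact additional factor $(\log n)^{1-1/a}$. Outside this critical case, we also identify the levels at which the derivative rates of IOA's Theorems 1 (ii) and 2 can be improved.

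Our estimator applies Chaudhuri's global estimator repeatedly to residuals, lowering the level and enlarging the cells each time. Fine spatial features are learned at levels where data are plentiful, and only coarse features are learned near the boundary. The allocation follows the idea of sparse grids and multilevel Monte Carlo (Bungartz and Griebel, 2004; Giles, 2008). Each fit is analyzed by the usual convexity and Bahadur arguments. The lower bounds use standard testing inequalities (Tsybakov, 2009, Chapter 2).

Earlier work mostly concerns the boundary itself. The benchmark rate $n^{-s/(as+d)}$, whose derivative counterpart is $n^{-\tau(0)}$, appears in various settings in Härdle, Park and Tsybakov (1995), Hall and Van Keilegom (2009), Girard, Guillou and Stupfler (2014), and Jirak, Meister and Reiß (2014). For $a>2$, the lower bound in the last paper perturbs the error law together with the boundary. We use that idea, but our assumption limits how quickly the perturbation can vary with the covariates. Hall, Nussbaum and Stern (1997) use many order statistics and an expansion of the tail, whereas we assume no expansion. Hall and Van Keilegom (2009) note that mean regression gives boundary derivatives when the errors are independent of the covariates, which we do not assume. Limit distributions for tail quantile estimators are given by Chernozhukov (1998, 2005) and Daouia, Gardes and Girard (2013).

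Section 2 defines the estimators, Section 3 states the results, and the Appendix proves them.

## 2. Setup and estimators

We observe iid copies $\{Y_i,X_i\}_{i=1}^n$ of $(Y,X)\in\mathbb R\times\mathbb C$, where $\mathbb C=[-1,1]^d$. Let $\theta_\alpha(x)=\inf\{y:F_Y(y|x)>\alpha\}$, so that $\theta_0$ is the boundary. Fix an interior point $x_0$, a multi-index $u$ with $1\le m=|u|<s$, and an integer $k\ge\lceil s\rceil-1$. All polynomials below have degree at most $k$.

Consider a cube $Q=x_Q+\delta[-1,1]^d\subset\mathbb C$ with bandwidth $\delta$, and write $K_Q(x)=K((x-x_Q)/\delta)$ for a kernel $K$. Given a level $\beta$ and an offset function $g$, define the polynomial
$$\hat p=\arg\min_p\sum_iK_Q(X_i)\,\rho_\beta\big(Y_i-g(X_i)-p(X_i)\big),\tag{2.1}$$
where $\rho_\beta(y)=(\beta-\mathbb I\{y\le0\})y$. If the set of minimizers is bounded, we select the lexicographically smallest coefficient vector. Otherwise any measurable selection may be used.

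The *single fit* is $\hat D_n=D^u\hat p(x_0)$, computed with $g=0$, $x_Q=x_0$, level $\beta_n$ and bandwidth $\delta_n$. This is IOA's local estimator. We call its tuning *admissible* if it is nonrandom and $\beta_n\to0$, $\delta_n\to0$, $n\delta_n^d\to\infty$. These limits are part of IOA's Assumption C1.

The *iterated fit* uses levels $\beta_0>\dots>\beta_J$ and dyadic bandwidths $\delta_j=2^j\delta_0$. Put $\omega_j=1+\min\{j,J-j\}$. Take disjoint subsamples of sizes $n_j=\lfloor n/(8\omega_j^2)\rfloor$, which together use at most half of the data. Start with $\hat g_{-1}=0$. At stage $j$, partition $\mathbb C$ into cubes of bandwidth $\delta_j$. On each cube, solve (2.1) with the uniform kernel, the $j$-th subsample, level $\beta_j$ and offset $\hat g_{j-1}$. Call the resulting piecewise polynomial $\hat p_j$, and set
$$\hat g_j=\hat g_{j-1}+\hat p_j .$$
The estimator is $D^u\hat g_J$, with derivatives taken within cells. Points on common faces are assigned to cells in a nested way.

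Fix $\varepsilon\in(0,1/2)$. For the class $\mathcal P$ defined below, we measure the error of an estimator $T$ by
$$\mathcal R_n(T,\alpha)=\inf\Big\{r:\sup_{P\in\mathcal P}P\{|T-D^u\theta_\alpha(x_0)|>r\}\le\varepsilon\Big\}.$$
Define $\mathcal R_n^\infty(T,\alpha)$ in the same way using the sup-norm error over $\mathbb C$. The infima over $T$ are minimax quantiles, as in Ma, Verchand and Samworth (2024).

## 3. Asymptotic properties of estimators

Section 3.1 finds what a single fit can achieve. Section 3.2 does the same for arbitrary estimators.

### 3.1. Single level case

Let $\|g\|_{(z)}$ be the Hölder norm of order $z$ on $\mathbb C$. It is the largest sup-norm of the derivatives up to order $\lceil z\rceil-1$, plus the largest Hölder constant, with exponent $z-\lceil z\rceil+1$, of the derivatives of that order. Fix $a>2$, $t\in(0,s]$, $\gamma\in(0,1]$ and $L\ge2$.

**Assumption D.** *$X$ has a continuous density on $\mathbb C$ with $L^{-1}\le2^df_X\le L$.*

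**Assumption K.** *$K$ is nonnegative and continuous on $[-1,1]^d$, vanishes elsewhere, and has a positive integral.*

**Assumption C.** *$\|\theta_\alpha\|_{(s)}\le L$ for $0\le\alpha\le1/2$.*

**Assumption F.** *For $0\le\alpha\le1/2$,*
$$\theta_\alpha(x)=\theta_0(x)+\int_0^{\alpha^{1/a}}q(v,x)\,dv,$$
*where $q\ge L^{-1}$, $\|q(v,\cdot)\|_{(t)}\le L$, and $|q(v,x)-q(v',x)|\le L|\log(v/v')|^\gamma$.*

Let $\mathcal P$ be the class of laws satisfying D, C and F. Under Assumption F,
$$f_Y(\theta_\alpha(x)|x)=a\alpha^{1-1/a}/q(\alpha^{1/a},x),$$
so IOA's Assumption F1 holds. The restriction $a>2$ gives their thin tail case, in which the squared density divided by the level tends to zero. The function $q$ need not converge as $v\to0$. A simple example, with $t=s$ and $L$ large, is a model with gamma errors of shape $a$ and with $s$-smooth location and positive scale.

Write $t_0=\min\{t,m\}$ and
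$$\phi_n=f_Y(\theta_{\beta_n}(x_0)|x_0),\qquad \sigma_n=\frac{\beta_n^{1/a}}{\sqrt{n\delta_n^d\beta_n}},\qquad \Lambda(\beta)=\beta^{(s-m)/\{a(s-t_0)\}}.$$
Let $\pi(z)$ be the vector of monomials of degree at most $k$, and let $\Gamma_l=f_X(x_0)\int K^l\pi\pi'$. Let $\Omega_u$ be $(u!)^2$ times the $(u,u)$ entry of $\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}$.

**Theorem 1** (Single fit). *Suppose that Assumption K holds and the tuning is admissible.*

**(i) Asymptotic distribution.** *Suppose $n\delta_n^d\beta_n\to\infty$ and $\delta_n^s=o(\sigma_n)$. Then*
$$\sqrt{n\delta_n^{d+2m}\phi_n^2/\beta_n}\;\big\{\hat D_n-D^u\theta_0(x_0)\big\}\xrightarrow{d}N(0,\Omega_u)$$
*holds for every $P\in\mathcal P$ if and only if $\Lambda(\beta_n)=o(\delta_n^{-m}\sigma_n)$. For $t\ge m$, this condition is $n\delta_n^{d+2m}\beta_n\to0$.*

**(ii) Convergence rate.** *If $\delta_n=n^{-1/\{a(s-t_0)+2t_0+d\}}$ and $\beta_n=\delta_n^{a(s-t_0)}$, then $\mathcal R_n(\hat D_n,0)\lesssim n^{-\tau(t_0)}$.*

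**(iii) Lower bound.** *Every admissible tuning has $\mathcal R_n(\hat D_n,0)\gtrsim n^{-\tau(t_0)}$. If $n\delta_n^d\beta_n=O(1)$, then $\mathcal R_n(\hat D_n,0)\gtrsim n^{-\tau(0)}$.*

The centering at the boundary in IOA's Theorem 1 (iii) may be a misprint, since it needs an additional condition. For example, take $Y=\{1+c(X-x_0)^u\}V$, with $c>0$ small and $V^a$ uniform on $[0,1]$ and independent of $X$. Their assumptions hold with $\beta_n=\delta_n=1/\log n$, but the statistic diverges by Lemma 1 below. Part (i) shows that the centering is nevertheless correct in a nonempty range. This range includes the level in (ii), with the bandwidth in (ii) divided by any sufficiently slowly diverging factor.

The tuning in (ii) has $n\delta_n^d\beta_n=\delta_n^{-2t_0}\to\infty$. By (iii), no tuning with a bounded tail count attains its rate.

### 3.2. Multiple level case

Define
$$\kappa=t-m-(2t+d)/a,$$
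which has the sign of $\tau(t)-1/a$. For an effective sample size $N$, put
$$\delta_*=N^{-1/\{a(s-t)+2t+d\}},\qquad\alpha_*=\delta_*^{a(s-t)},$$
$$R(N,\alpha)=\begin{cases}(N\alpha^{1-2/a})^{-(s-m)/(2s+d)}&\text{if }\alpha\ge\alpha_*,\\[2pt] N^{-\tau(t)}&\text{if }\alpha<\alpha_*,\ \kappa<0,\\[2pt] N^{-1/a}\max\{1,N\alpha\}^{-\kappa/(2t+d)}&\text{if }\alpha<\alpha_*,\ \kappa>0.\end{cases}$$

For a target level $\alpha_n$, the iterated fit stops at the level
$$\bar\alpha=\max\{\alpha_n,\delta_*^{a(s-t_0)}\}\ \text{ if }\kappa<0,\qquad\bar\alpha=\max\{\alpha_n,A_0/N\}\ \text{ if }\kappa>0,$$
where $A_0$ is a large constant depending on the class and on $\varepsilon$. The schedule is as follows, with bandwidths rounded down to powers of two.

**(a)** If $\bar\alpha\ge\alpha_*$, take $J=0$, $\beta_0=\bar\alpha$ and $\delta_0=(N\bar\alpha^{1-2/a})^{-1/(2s+d)}$.

**(b)** Otherwise take $\beta_j=2^{(J-j)(2t+d)}\bar\alpha$ and $\delta_j=(N\beta_j)^{-1/(2t+d)}$, where $J$ is the largest integer for which $\beta_0\le\min\{\alpha_*,1/4\}$.

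**Theorem 2** (Minimax rate: Local estimation).

**(i) Noncritical case.** *If $\kappa\ne0$ and $0\le\alpha_n\to0$, then*
$$\inf_T\mathcal R_n(T,\alpha_n)\asymp R(n,\alpha_n).$$
*The iterated fit with $N=n$ attains this rate.*

**(ii) Critical case.** *If $\kappa=0$, then*
$$\inf_T\mathcal R_n(T,0)\asymp n^{-1/a}(\log n)^{1-1/a}.$$

The estimator for (ii) refits each stage on the unused data, and is given in Section A.6.

Balancing the bound in IOA's Theorem 1 (ii) against the smoothing bias gives the first line of $R$, apart from logarithms. That rate is therefore optimal for $\alpha_n\ge\alpha_*$. It can be improved by a power of $n$ whenever $\alpha_n\le n^{-c}\alpha_*$ for some $c>0$. This includes part of their intermediate range, which extends to about $n^{-as/(as+d)}$.

For $\kappa<0$, lowering the target from $\alpha_*$ to the boundary has no cost in rate. For $t=s$ and $\kappa\neq0$, the boundary rate is the slower of $n^{-1/a}$ and Stone's (1980) regression rate $n^{-(s-m)/(2s+d)}$.

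**Theorem 3** (Minimax rate: Global estimation). *Suppose $\kappa\ne0$ and $0\le\alpha_n\to0$. Let $\ell_n=\log n$ if $\kappa<0$, and $\ell_n=\log(3+n\alpha_n)$ if $\kappa>0$. Then*
$$\inf_T\mathcal R_n^\infty(T,\alpha_n)\asymp R(n/\ell_n,\alpha_n).$$
*The iterated fit with $N=n/\ell_n$ attains this rate.*

In particular, when $\kappa>0$ the boundary derivative can be estimated uniformly at the rate $n^{-1/a}$, with no logarithm. We do not treat adaptation to $(a,s,t)$. When $\kappa=0$, we treat only the boundary derivative at a point.

## Appendix A. Proofs

The constants $c,C$ may change from line to line and do not depend on $n$ or on $P\in\mathcal P$. We take $n$ large. We write $\|\cdot\|_Q$ and $\|\cdot\|$ for the sup-norms on $Q$ and $\mathbb C$. Since $0<q\le L$, we may decrease $\gamma$ in the upper estimates and assume $\gamma\le t$.

### A.1. Preliminary lemmas

Let $Q$ have bandwidth $\delta$, and let $\Pi$ be the orthogonal projection onto polynomials in $L^2(K_Q\,dP_X)$. Choose a polynomial basis $\psi$ with $E[K_Q\psi\psi'(X)]=\delta^dI$. Equivalence of norms on polynomials gives $\|b'\psi\|_Q\asymp|b|$. Together with Taylor's theorem, it also gives
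$$\begin{gathered}\|\Pi g\|_Q\lesssim\|g\|_Q,\qquad\|D^up\|_Q\lesssim\delta^{-m}\|p\|_Q,\\ \|g-\Pi g\|_Q\lesssim\delta^z\|g\|_{(z)},\qquad\|D^u(g-\Pi g)\|_Q\lesssim\delta^{z-m}\|g\|_{(z)}\end{gathered}\tag{A.1}$$
for polynomials $p$ and $z\le s$. The last bound requires $z>m$.

For $0\le\alpha\le\beta\le1/2$,
$$\|\theta_\beta-\theta_\alpha\|_{(t)}\le L\beta^{1/a},\qquad\|D^u(\theta_\beta-\theta_\alpha)\|\lesssim\Lambda(\beta).\tag{A.2}$$
The first bound follows from Assumption F, and implies the second if $t>m$. If $t\le m$, then $D^u$ annihilates Taylor polynomials of degree $\lceil t\rceil-1$. Hence (A.1) bounds the derivative by $C(\delta^{s-m}+\beta^{1/a}\delta^{t-m})$ for any $\delta\le1$. Take $\delta^{s-t}=\beta^{1/a}$.

Let $\beta\le1/4$, $v=\beta^{1/a}$ and $\phi=f_Y(\theta_\beta(x_Q)|x_Q)\asymp\beta/v$. By Assumption F, there is $c_1>0$ with the following property. For $x\in Q$ and $|y|\le c_1v$, the point $\theta_\beta(x)+y$ is below the conditional median, the density there is of exact order $\beta/v$, and
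$$F_Y(\theta_\beta(x)+y|x)-\beta=\phi y\{1+O(\delta^\gamma+|y/v|^\gamma)\}.\tag{A.3}$$

**Lemma 1.** *Compute (2.1) from $\nu$ observations, with $\beta\le1/4$ and a nonrandom bounded offset $g$. Define*
$$\mu=\nu\delta^d\beta,\quad\xi=(I-\Pi)(g-\theta_\beta),\quad\zeta=\Pi(g+\hat p-\theta_\beta),\quad\eta=\|\xi\|_Q/v,$$
$$G(b)=\sum_iK_Q(X_i)\psi(X_i)\big[\mathbb I\{Y_i\le(\theta_\beta+\xi+b'\psi)(X_i)\}-\beta\big],\qquad W=-\frac{G(0)-EG(0)}{\nu\delta^d\phi}.$$
*There is $c_0>0$ such that, if $\eta\le c_0$ and $1\le\lambda\le c_0\mu$, then with probability at least $1-Ce^{-\lambda}$,*
$$\|\zeta\|_Q\lesssim v\big\{\sqrt{\lambda/\mu}+(\delta^\gamma+\eta^\gamma)\eta\big\},\tag{A.4}$$
$$\|\zeta-W'\psi\|_Q\lesssim vr\big(\delta^\gamma+r^\gamma+r^{1/2}\log\mu\big),\qquad r=\sqrt{\lambda/\mu}+\eta.\tag{A.5}$$

*Proof.* We have $g+\hat p=\theta_\beta+\xi+\zeta$ and $\zeta=\hat b'\psi$, where $\hat b$ minimizes a convex function with subgradient $G$. Let $\varrho$ be a large constant $C_1$ times the right side of (A.4). After choosing $C_1$, take $c_0$ so small that (A.3) applies to $y=\xi+b'\psi$ for all $|b|\le\varrho$. For (A.4), it suffices to show that $b'G(b)>0$ whenever $|b|=\varrho$.

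Partition $Q$ into a sufficiently large fixed number of congruent subcubes. Since $\|K_Qb'\psi\|_Q\gtrsim|b|$, uniform continuity shows that for each $b$ there is a subcube on which $K_Q\ge c$ and either $b'\psi\ge c|b|$ or $b'\psi\le-c|b|$. All summands of $b'\{G(b)-G(0)\}$ are nonnegative. This sum is therefore at least $c^2\varrho$ times the smallest of finitely many counts. Each count is the number of observations in one subcube with $Y_i-(\theta_\beta+\xi)(X_i)$ in $(0,c\varrho]$, or in $(-c\varrho,0]$.

These counts are binomial, with means at least $c\mu\varrho/v\ge cC_1\lambda$. By Chernoff's bound, all exceed half their means with probability at least $1-Ce^{-\lambda}$.

The summands of $G(0)$ are bounded and have second moments $O(\delta^d\beta)$. Bernstein's inequality gives $|G(0)-EG(0)|\lesssim\sqrt{\lambda\mu}$ with probability at least $1-Ce^{-\lambda}$. Since $E[K_Q\psi\xi(X)]=0$, (A.3) gives $|EG(0)|\lesssim\mu(\delta^\gamma+\eta^\gamma)\eta$. Thus
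$$b'G(b)\ge(c-C/C_1)\mu\varrho^2/v>0$$
for large $C_1$, which proves (A.4).

For (A.5), note that $\varrho\lesssim vr$. By (A.3), uniformly on $|b|\le\varrho$,
$$EG(b)=\nu\delta^d\phi\,b+O\big(\mu r(\delta^\gamma+r^\gamma)\big).$$
Cover this ball by a grid of mesh $v/\mu$, which has $O(\mu^C)$ points. At a grid point, the summands of $G(b)-G(0)$ have second moments $O(\delta^d\beta r)$. Within a grid cell, the change in $G$ is bounded by a constant times the number of observations in a band of width $O(v/\mu)$ over $Q$. This number has mean $O(1)$. With $\lambda'=\lambda+\log\mu$, Bernstein's inequality and a union bound give
$$\sup_{|b|\le\varrho}|(G-EG)(b)-(G-EG)(0)|\lesssim\sqrt{\mu r\lambda'}+\lambda'\lesssim\mu r^{3/2}\log\mu$$
with probability at least $1-Ce^{-\lambda}$.

The conditional laws have no atoms below their medians. So, almost surely, at most $\dim\psi$ observations below the median lie on any one surface $g+p$. Optimality then gives $|G(\hat b)|\lesssim1$. Combine these bounds and use $\nu\delta^d\phi\asymp\mu/v$. ∎

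For the lower bounds, let $X$ be uniform on $\mathbb C$, and let $V$ be independent of $X$ with $P\{V\le v\}=v^a$ on $[0,1]$. Let $P_\Delta$ be the law of $(V+\Delta(V,X),X)$. If
$$\sup_v\|\Delta(v,\cdot)\|_{(s)}\le\tfrac12,\qquad\sup_v\|\partial_v\Delta(v,\cdot)\|_{(t)}\le\tfrac12,\qquad\sup_{v,x}|v\,\partial_v^2\Delta|\le\tfrac12,\tag{A.6}$$
then $P_\Delta\in\mathcal P$, with $\theta_\alpha=\alpha^{1/a}+\Delta(\alpha^{1/a},\cdot)$ and $q=1+\partial_v\Delta$.

Fix a smooth $H:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Fix a smooth $\Psi\ge0$ supported in $(-1,1)^d$ with $D^u\Psi(0)=1$. A term
$$c\,B\,\Psi((x-x_0)/h)\,H(v/w),\qquad h\le1,\quad B\lesssim\min\{h^s,wh^t\},\tag{A.7}$$
contributes $O(c)$ to each quantity in (A.6).

**Lemma 2.** *Let $\Delta(v,x)=\sum_jg_j(x)H(v/w_j)$ be a finite sum with measurable $g_j\ge0$ and $0<w_j\le1/2$. Suppose $|\partial_v\Delta|\le1/2$ and $\sum_jg_j\le\min_jw_j$. Then*
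$$\chi^2(P_\Delta,P_0)\lesssim E\Big[\Big\{\sum_jg_j(X)w_j^{a/2-1}\Big\}^2\Big].$$

*Proof.* Fix $x$. The function $y(v)=v+\Delta(v,x)$ maps $[0,1]$ increasingly onto $[\Delta(0,x),1]$. The omitted interval contributes
$$\Delta(0,x)^a\le\Big\{\sum_jg_j(x)w_j^{a/2-1}\Big\}^2$$
to the conditional divergence. At $y(v)$, the likelihood ratio is $(v/y)^{a-1}/y'(v)$. It differs from one by at most
$$C\Big(\frac\Delta y+|\partial_v\Delta|\Big)\lesssim\sum_j\frac{g_j(x)}y\,\mathbb I\{y\le3w_j\},$$
because $v\le2w_j$ implies $y\le3w_j$. Since $a>2$, the $j$-th term has norm $O(g_j(x)w_j^{a/2-1})$ in $L^2(y^{a-1}dy)$. Apply Minkowski's inequality and integrate over $x$. ∎

### A.2. Proof of Theorem 1 (i) and (ii)

Apply Lemma 1 with $g=0$. Then $\hat p=\Pi\theta_{\beta_n}+\zeta$ and $\eta\lesssim\delta_n^s/\beta_n^{1/a}$. By (A.1),
$$\hat D_n-D^u\theta_{\beta_n}(x_0)=D^u\zeta(x_0)+O(\delta_n^{s-m}).\tag{A.8}$$
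In (ii), we have $\mu=\delta_n^{-2t_0}$, $\eta\lesssim\delta_n^{t_0}$, $\sigma_n=\delta_n^s$ and $\Lambda(\beta_n)=\delta_n^{s-m}=n^{-\tau(t_0)}$. The claim follows from (A.2), (A.8), and (A.4) with a large fixed $\lambda$.

In (i), $\eta=o(\mu^{-1/2})$, so (A.5) gives $\|\zeta-W'\psi\|_Q=o_p(\sigma_n)$. The summands of $G(0)$ are bounded, $\mu\to\infty$, and
$$\operatorname{Var}G(0)=n\beta_nE[K_Q^2\psi\psi'(X)]+o(\mu).$$
The Lindeberg–Feller theorem, applied in the monomial basis, gives the stated normal limit with center $D^u\theta_{\beta_n}(x_0)$. The center can be replaced by $D^u\theta_0(x_0)$ exactly when their difference is $o(\delta_n^{-m}\sigma_n)$. Sufficiency now follows from (A.2).

For necessity when $t\ge m$, take $\Delta=cv(x-x_0)^u$. The difference of the centers is then $c\,u!\,\Lambda(\beta_n)$.

When $t<m$, suppose that $\Lambda(\beta_n)\delta_n^m/\sigma_n$ stays away from zero along a subsequence $n_i$. Thin the subsequence so that $w_i=\beta_{n_i}^{1/a}$ satisfies $w_1\le1/2$ and $w_{i+1}<w_i/4$. Put $h_i=w_i^{1/(s-t)}$ and
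$$\Delta(v,x)=c\sum_ih_i^s\,\Psi((x-x_0)/h_i)\{H(v/w_i)-H(2v/w_i)\}.$$
The terms have disjoint supports in $v$, and $h_i^s=w_ih_i^t$. So (A.6) holds for small $c$. The difference of the centers at $n_i$ is $c\Lambda(\beta_{n_i})$, and the limit fails. ∎

### A.3. Proof of Theorem 1 (iii)

**Step 1: Reduction.** Drop the index $n$, and put
$$w=\max\{\beta,(n\delta^d)^{-1}\}^{1/a}\to0,\qquad\sigma=w(n\delta^dw^a)^{-1/2}\le w.$$
We show below that
$$\mathcal R:=\mathcal R_n(\hat D_n,0)\gtrsim r:=\max\{\delta^{-m}\sigma,\ w,\ \delta^{s-m}\}.\tag{A.9}$$
Since $a>2$,
$$r\ge n^{-1/2}w^{1-a/2}\delta^{-m-d/2}\ge n^{-1/2}r^{1-a/2-(m+d/2)/(s-m)}.$$
Hence $r\ge n^{-\tau(m)}$, which proves the first claim for $t\ge m$. For $t<m$, that claim follows from the lower bound in Section A.4. If $n\delta^d\beta=O(1)$, then $\sigma\asymp(n\delta^d)^{-1/a}$, and (A.9) gives $\mathcal R\gtrsim n^{-\tau(0)}$.

**Step 2: Size of the fit.** Fix $0<\varepsilon'<1/2-\varepsilon$. Suppose that $X$ is uniform, $Y\ge0$, and $Y=V$ outside the central cube $x_0+c_2\delta[-1,1]^d$, where $c_2$ is a small constant. We claim that, for a large constant $A$, every minimizer has $\|p\|_Q\le Aw$ with probability at least $1-\varepsilon'$.

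By convexity, it suffices to show that the following quantity is positive whenever $\|p\|_Q=Aw$:
$$\sum_iK_Q(X_i)p(X_i)\mathbb I\{Y_i\le p(X_i)\}-\beta\sum_iK_Q(X_i)p(X_i).$$
The first sum has nonnegative terms. So only those $p$ for which the second sum is nonnegative need attention. For these, the law of large numbers gives $\delta^{-d}\int K_Qp\ge-o_p(1)\|p\|_Q$, uniformly in $p$. Since $\delta^{-d}\int K_Q|p|\gtrsim\|p\|_Q$, we obtain $\delta^{-d}\int K_Q\max\{p,0\}\gtrsim\|p\|_Q$.

If $c_2$ is small, some member of a fixed fine partition of $Q$ therefore avoids the central cube and has $K_Q\ge c$ and $p\ge cAw$ throughout. In every member, the number of observations with $V_i\le cAw$ has mean at least $cA^an\delta^dw^a\ge cA^a$. For large $A$, with the required probability, the first sum is thus at least $cAw\cdot A^an\delta^dw^a$. The subtracted term is at most $CAw\cdot n\delta^dw^a$, with probability tending to one. This proves the claim.

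**Step 3: Stochastic error.** Put
$$p_0(x)=c\sigma\{1+((x-x_0)/\delta)^u\},\qquad\Delta(v,x)=p_0(x)\,\mathbb I\{x\in Q\}\,H(v/(2Aw)).$$
Lemma 2 gives $n\chi^2(P_\Delta,P_0)\lesssim c^2A^{a-2}$. For small $c$, the two sample laws are within $\varepsilon'$ in total variation.

Let $T_0$ and $T_1$ be the single fits to the coupled responses $V_i$ and $V_i+\Delta(V_i,X_i)$. For $X_i\in Q$, the numbers $V_i$ and $V_i+\Delta(V_i,X_i)-p_0(X_i)$ are either equal or both larger than $3Aw/2$. Their objective functions therefore differ by a constant on $\{\|p\|_Q<3Aw/2\}$. On the event of Step 2, convexity shows that they have the same minimizers. Our selection rule is translation equivariant, so on this event
$$T_1=T_0+z,\qquad z=c\,u!\,\delta^{-m}\sigma.$$
It follows that
$$P\{|T_0|<z/2\}\le P\{|T_0-z|<z/2\}+2\varepsilon'.$$
These two events are disjoint, so $P\{|T_0|\ge z/2\}\ge1/2-\varepsilon'>\varepsilon$. The law $P_0$ belongs to $\mathcal P$ and has target zero. Hence $\mathcal R\gtrsim\delta^{-m}\sigma$.

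**Step 4: Bias from the level.** Choose a constant $A_1\ge1$ such that, when $\mu=n\delta^d\beta>A_1$, Lemma 1 applies with a fixed $\lambda$ and probability above $1/2$. If $\mu\le A_1$, then $w\asymp\sigma$, and Step 3 gives $\mathcal R\gtrsim w$.

Otherwise take $\Delta=cv(x-x_0)^u$. The boundary is zero, and $\theta_\beta$ is a polynomial with $D^u\theta_\beta=c\,u!\,w$. By (A.4), $\mathcal R\ge cw-C\delta^{-m}\sigma$. Adding a multiple of the bound from Step 3 gives $\mathcal R\gtrsim w$.

**Step 5: Bias from smoothing.** First suppose $\delta^s\ge A_2w$, and take $\Delta=c\delta^s\Psi((x-x_0)/(c_2\delta))$. The target is of exact order $\delta^{s-m}$, whereas Step 2 gives $|\hat D_n|\le CAw\delta^{-m}$ with probability above $1/2$. For a large constant $A_2$, we obtain $\mathcal R\gtrsim\delta^{s-m}$.

If $\delta^s<A_2w$ and $\mu\le A_1$, then $\delta^s\lesssim\sigma$, and Step 3 gives the same bound.

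In the remaining case, choose a smooth compactly supported $\Psi_1$ that is orthogonal to polynomials in $L^2(K)$ and has $D^u\Psi_1(0)=1$. To construct it, subtract from $\Psi(\cdot/h)$ its projection, which is $O(h^d)$. Then fix a small $h$, cut off outside $[-1,1]^d$, and normalize.

Take $\Delta=c\delta^s\Psi_1((x-x_0)/\delta)$. The target is $c\delta^{s-m}$, the polynomial $\Pi\theta_\beta$ is constant, and $\eta\lesssim cA_2$. For small $c$, (A.4) gives $|\hat D_n|\le C\delta^{-m}\sigma+c\delta^{s-m}/2$ with probability above $1/2$. Together with Step 3, this proves (A.9). ∎

### A.4. Proof of the lower bounds in Theorems 2 and 3

We use Le Cam's inequality in the following form. Suppose a mixture of sample laws is at total variation distance less than $1-2\varepsilon$ from $P_0^n$, and the target of each component is at least $2r$ from that of $P_0$. Then the minimax error is at least $r$.

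**Step 1: Noncritical case.** Let $N=n$ for Theorem 2 and $N=n/\ell_n$ for Theorem 3. Use one term (A.7), with $B=(Nh^dw^{a-2})^{-1/2}$ and the following parameters.

- If $\alpha_n\ge\alpha_*$, take $w=\alpha_n^{1/a}$ and $h=(Nw^{a-2})^{-1/(2s+d)}\le\delta_*$. Then $B=h^s\le wh^t$.
- If $\alpha_n<\alpha_*$ and $\kappa<0$, take $h=\delta_*$ and $w=\min\{\delta_*^{s-t},1/2\}$. Then $B\asymp h^s\asymp wh^t$.
- If $\alpha_n<\alpha_*$ and $\kappa>0$, take $w=\max\{\alpha_n,1/N\}^{1/a}$ and $h=(Nw^a)^{-1/(2t+d)}\in[\delta_*,1]$. Then $B=wh^t\le h^s$.

In each case, $P_\Delta\in\mathcal P$ for small $c$, and Lemma 2 gives $\chi^2(P_\Delta,P_0)\le Cc^2/N$. Since $w\ge\alpha_n^{1/a}$, the targets differ by $cBh^{-m}\asymp R(N,\alpha_n)$. This proves the local bound.

For the global bound, use $M_h=\lfloor1/h\rfloor^d$ translates of the bump with disjoint supports. In all three cases, $\ell_n\lesssim\log(2M_h)$. The likelihood ratios of different translates are uncorrelated under $P_0^n$. Their uniform mixture therefore has chi-square divergence at most
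$$\frac{(1+Cc^2/N)^n-1}{M_h}\le\frac{(2M_h)^{C'c^2}-1}{M_h}\le2C'c^2,$$
provided $C'c^2\le1$. Take $c$ small.

**Step 2: Critical case.** Let $N=n\log n$ and $h_j=2^j\delta_*$ for $0\le j\le J$, where $J\asymp\log n$ is the largest integer with $h_J\le1$. In Lemma 2, take
$$w_j=\tfrac12(Nh_j^{2t+d})^{-1/a},\qquad g_j(x)=c\,w_jh_j^t\,\Psi((x-x_0)/h_j).$$
Since $\kappa=0$, we have $w_jh_j^t=\frac12N^{-1/a}h_j^m$. As $0<m<s$, summing geometric series gives $\sum_jg_j\lesssim cw_J$ and $\sum_j\|g_j\|_{(s)}\lesssim c$. Each $v$ lies in boundedly many intervals $[w_j,2w_j]$. Hence (A.6) and the hypotheses of Lemma 2 hold for small $c$. Moreover,
$$n\chi^2(P_\Delta,P_0)\lesssim\frac{c^2n}N\sum_{i,j}2^{-d|i-j|/2}\lesssim c^2.$$
The contributions to the boundary derivative all have the same sign. Their sum is $\frac c2(J+1)N^{-1/a}\asymp n^{-1/a}(\log n)^{1-1/a}$. ∎

### A.5. Proof of the upper bounds in Theorems 2 (i) and 3

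**Step 1: Error decomposition.** Put $\ell=n/N$, $v_j=\beta_j^{1/a}$ and $B_j=v_j(N\delta_j^d\beta_j)^{-1/2}$. Under schedule (a), $\delta_0\le\delta_*$ and $B_0\asymp\delta_0^s\le v_0\delta_0^t$. Under schedule (b),
$$\delta_0\asymp\delta_*,\qquad B_0\asymp\delta_0^s,\qquad B_j\asymp v_j\delta_j^t\asymp N^{-1/a}\delta_j^{\kappa+m}.\tag{A.10}$$

Let $\Pi_j$ be the $L^2(P_X)$ projection onto piecewise polynomials on the $j$-th partition. Define
$$\xi_j=(I-\Pi_j)(\hat g_{j-1}-\theta_{\beta_j}),\qquad\zeta_j=\Pi_j(\hat g_j-\theta_{\beta_j}),$$
so that $\hat g_j-\theta_{\beta_j}=\xi_j+\zeta_j$. The ranges of the projections are nested. Hence $\Pi_i-\Pi_{i+1}$ annihilates every correction made after stage $i$, and $I-\Pi_0$ annihilates all corrections. This gives the exact identity
$$\xi_j=-(I-\Pi_0)\theta_{\beta_j}+\sum_{i<j}(\Pi_i-\Pi_{i+1})(\theta_{\beta_i}-\theta_{\beta_j}+\zeta_i).$$
Let $Q_j(x)$ be the dyadic cell of bandwidth $2^j\delta_0$ containing $x$. By (A.1) and (A.2),
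$$\|\xi_j\|\lesssim B_0+\sum_{i<j}(B_i+\|\zeta_i\|),\tag{A.11}$$
$$|D^u(\hat g_J-\theta_{\bar\alpha})(x)|\lesssim\sum_{j\le J}\delta_j^{-m}\big(B_j+\|\zeta_j\|_{Q_{j+1}(x)}\big).\tag{A.12}$$

**Step 2: Stability of the iteration.** For a constant $M\ge d+1$, set
$$\lambda_j=M\log_2(2/\delta_j)\ge M\omega_j,\qquad U_j=B_j\big(1+\omega_j\sqrt{\lambda_j/\ell}\big),\qquad E_j=\sum_{i\le j}U_i.$$
We claim that there are constants $c_3$ and $C_2$ with the following property. If $E_J/v_J\le c_3$, then with probability at least $1-Ce^{-M}$, for all $j$,
$$\|\xi_j\|\le C_2E_j,\qquad\|\zeta_j\|\le C(U_j+\vartheta_j\|\xi_j\|),\qquad\vartheta_j:=\delta_j^\gamma+(C_2E_j/v_j)^\gamma.\tag{A.13}$$

Condition on the earlier subsamples. The probability that the hypotheses of Lemma 1 with $\lambda=\lambda_j$ hold, but (A.4) fails, in some cell at some stage is at most
$$C\sum_j\delta_j^{-d}e^{-\lambda_j}\le Ce^{-M}.$$
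We argue by induction outside this event. Both $\delta_j$ and $E_j/v_j$ grow at least geometrically. So $\sum_j\vartheta_j\le C_3$ whenever $C_2c_3\le1$, with $C_3$ independent of $C_2$. If (A.13) holds before stage $j$, then (A.11) gives
$$\|\xi_l\|\le C_4\Big(E_l+\sum_{i<l}\vartheta_i\|\xi_i\|\Big),\qquad l\le j,$$
with $C_4$ also independent of $C_2$. The discrete Gronwall inequality yields $\|\xi_j\|\le C_4e^{C_3C_4}E_j$. Take $C_2=C_4e^{C_3C_4}$.

At stage $j$, we now have $\eta\le C_2c_3$ and $\lambda_j/(n_j\delta_j^d\beta_j)\lesssim(U_j/v_j)^2\le c_3^2$. For small $c_3$, Lemma 1 applies, and (A.4) completes the induction.

**Step 3: Reduction to two sums.** Write $R=R(N,\alpha_n)$. If $\bar\alpha>\alpha_n$, then $\Lambda(\bar\alpha)\lesssim R$ by the choice of $\bar\alpha$. By (A.2), it is therefore enough to bound (A.12) by $CR$.

By (A.13), the supremum of (A.12) is at most $C(\Sigma_1+\Sigma_2)$, where
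$$\Sigma_1=\sum_j\delta_j^{-m}U_j,\qquad\Sigma_2=\sum_j\delta_j^{-m}\vartheta_jE_j.$$
For the local bound, we have $\ell=1$. Apply (A.4) again, with $\lambda=M\omega_j$, to the $2^d$ cells in each $Q_{j+1}(x_0)$. The added failure probability is at most $C\sum_je^{-M\omega_j}\le Ce^{-M}$. This replaces $\Sigma_1$ by
$$\Sigma_1'=\sum_j\delta_j^{-m}B_j\omega_j^{3/2}.$$
Fix $M$ so that the total failure probability is below $\varepsilon$. It remains to check that $E_J/v_J\le c_3$ and to bound the sums.

**Step 4: Schedule (a), or schedule (b) with $\kappa<0$.** Here $\delta_j^{-m}B_j\asymp2^{j\kappa}R$ and $\omega_j\le1+j$, so $\Sigma_1'\lesssim R$. In the global problem, $\ell\asymp\log n\gtrsim\lambda_j$, so $\Sigma_1\lesssim R$.

Under (a), $B_0/v_0\lesssim\delta_0^t\le n^{-c}$. Under (b), we must have $t>m$. Then $v_J\ge\delta_*^{s-m}$ and $N\bar\alpha\ge\delta_*^{a\kappa}$, so $\delta_J\lesssim n^{-c}$. Since $B_j$ is a geometric sequence,
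$$\max_jB_j/v_J\lesssim\delta_*^m+\delta_J^t\lesssim n^{-c}.$$
All of $J$, $\omega_j$ and $\lambda_j$ are $O(\log n)$. Thus $E_J/v_J$ and $\vartheta_J$ are $O(n^{-c})$. Also, $\delta_j^{-m}E_j\le\Sigma_1\lesssim R(\log n)^C$. Hence $\Sigma_2=o(R)$.

**Step 5: Schedule (b) with $\kappa>0$.** Now
$$\delta_j^{-m}B_j\lesssim2^{-(J-j)\kappa}R,\qquad\omega_j\le1+J-j,\qquad\lambda_j\le(1+J-j)\lambda_J.$$
Hence $\Sigma_1'\lesssim R$. In the global problem, $\lambda_J\lesssim\log(3+N\bar\alpha)\lesssim\ell$, so $\Sigma_1\lesssim R$.

By (A.10), $E_j\lesssim B_j(1+J-j)^{3/2}\sqrt{\lambda_J}$, with a constant independent of $A_0$. Therefore $E_J/v_J\lesssim\delta_J^t\sqrt{\lambda_J}$. This is below $c_3$ for large $A_0$, because $\delta_J\le A_0^{-1/(2t+d)}$. Finally, $\Sigma_2\lesssim\vartheta_J\sqrt{\lambda_J}\,R\lesssim R$. ∎

### A.6. Proof of the upper bound in Theorem 2 (ii)

**Step 1: The estimator.** Use schedule (b) with $N=n\log n$ and $\bar\alpha=N^{-1}(\log n)^{(2t+d)/t}$. Then $J\asymp\log n$, $\delta_J^t\asymp1/\log n$ and $B_j\asymp N^{-1/a}\delta_j^m$. The numbers $\mu_j=n\delta_j^d\beta_j\asymp\delta_j^{-2t}/\log n$ satisfy $\delta_j^{-t}\lesssim\mu_j\lesssim\delta_j^{-2t}$. In the notation of Section A.5,
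$$E_j/v_j\lesssim\mu_j^{-1/2}\lambda_j^{3/2}\lesssim\delta_j^{t/2}\lambda_j^{3/2}\to0\tag{A.14}$$
uniformly in $j$. So (A.13) holds with probability at least $1-Ce^{-M}$. Condition on the data used so far, and suppose that it holds.

Now use all the remaining observations, of which there are at least $n/2$. On $Q_j(x_0)$, with offset $\hat g_{j-1}$ and the uniform kernel, let $\tilde p_j$ and $\tilde p_j^+$ solve (2.1) at levels $\beta_j$ and $\beta_{j-1}$, respectively. Set $\tilde p_0^+=0$. The estimator is
$$T=\sum_{j=0}^JD^u(\tilde p_j-\tilde p_j^+)(x_0).$$

**Step 2: Bias.** The offset cancels within each difference. Apart from the terms $\zeta$ of Lemma 1, the polynomials in this sum are $\Pi_0\theta_{\beta_0}$ and $\Pi_j(\theta_{\beta_j}-\theta_{\beta_{j-1}})$ for $j\ge1$. Since $t>m$, (A.1) and (A.2) show that their derivatives at $x_0$ sum to
$$D^u\theta_0(x_0)+O\big(JN^{-1/a}+\bar\alpha^{1/a}\big)=D^u\theta_0(x_0)+O(N^{-1/a}\log n).$$
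Here we used $(2t+d)/(at)=(t-m)/t<1$.

**Step 3: Stochastic error.** By (A.1), (A.2) and (A.13), both fits at stage $j$ have $\eta\lesssim E_j/v_j$. Apply (A.5) with $\lambda=\lambda_j$, at a total failure probability of at most $Ce^{-M}$. By (A.14), the differentiated remainder at stage $j$ is at most
$$C\delta_j^{-m}v_j\mu_j^{-1/2}\delta_j^c\lesssim N^{-1/a}\sqrt{\log n}\;\delta_j^c$$
for some $c>0$. These remainders sum to $o(N^{-1/a}\log n)$.

The linear terms form a centered iid sum. One observation contributes $\sum_jZ_j$, where $Z_j$ vanishes unless $X\in Q_j(x_0)$, and
$$E[Z_j^2|X]\lesssim(\delta_j^{-m}v_j/\mu_j)^2\beta_j\asymp\frac{N^{-2/a}\log n}{n\delta_j^d}.$$
The cells are nested, so the conditional Cauchy–Schwarz inequality gives
$$nE|Z_iZ_j|\lesssim2^{-d|i-j|/2}N^{-2/a}\log n.$$
The variance of the sum is therefore $O(N^{-2/a}(\log n)^2)$. Taking $M$ large and applying Chebyshev's inequality, we conclude that
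$$\mathcal R_n(T,0)\lesssim N^{-1/a}\log n=n^{-1/a}(\log n)^{1-1/a}.\qquad∎$$
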